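# Feedback-Free Modeling of Low Rank Time Series by Periodic Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary vector process of rank $m$ need not have $m$ components that determine the others through a stable causal filter. Cao, Lindquist and Picci showed this in answer to a question of Deistler. We prove that the answer changes if time is divided into blocks of length $N$, the same $mN$ scalar samples are selected in each block, and causality is understood from block to block. If the spectrum is rational and the relation between the components has McMillan degree $n\ge1$, a stable selection exists for every $N\ge 2n$, and $2n$ cannot be lowered. For processes with a stable, stably left invertible representation with coefficients $W_k$, and nondecreasing weights $\omega_k\geq 1$, the condition $\sum\omega_k\|W_k\|^2<\infty$ guarantees a stable selection if and only if $\sum1/\omega_k<\infty$. The selection is found by volume sampling. For an exponentially stable feedback loop, its period and gain can be bounded polynomially in the dimension and in the gain and time constant of the loop. For every purely nondeterministic process, the feedback per unit time can be made arbitrarily small.

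**Index Terms:** rank-deficient processes, blocked systems, stability, Granger causality, determinantal sampling, robust control.

## I. Introduction

Stationary processes with fewer shocks than components occur as latent processes in dynamic factor models and as node signals in dynamic networks. Most methods of prediction and identification need a nonsingular spectral density. One would therefore like to keep a full-rank part of the data and recover the rest by a stable filter.

Let $\zeta$ be a real, zero-mean, stationary $p$-dimensional process whose spectral density has rank $m$ a.e., where $1\le m<p$. If $u$ consists of $m$ components of full rank and $y$ of the others, there is a deterministic relation $y=Fu$. Deistler asked whether the components can always be chosen so that $F$ is stable. Cao, Lindquist and Picci [1] gave a counterexample and described the process instead by an internally stable loop
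$$y=Fu,\qquad u=Hy+r. \tag{1}$$
The obstruction matters in identification, where some methods require the selected components to be minimum phase; see [2].

Known remedies change the amount or the nature of the data. Tall transfer functions are generically zero-free [3], and tall multirate systems generically have no finite nonzero zeros [4], but the retained process is then singular again. Periodic control can move zeros [5], but it forms new linear combinations of signals. Random periodic patterns give stable sampling in shift-invariant spaces [6], with oversampling and without causality.

Here we keep exactly $m$ samples per unit time on average, form no linear combinations, and assume no genericity. The selection is allowed to vary periodically, and a missing sample may be recovered as late as the end of its period. Some delay is unavoidable in general (Example 1). The results are the following.

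1. For a rational spectrum with a relation of degree $n\ge1$, period $2n$ always suffices, and the reconstruction filter is a finite one. This period is optimal in the worst case (Theorems 1 and 2).
2. Given a stable, stably left invertible representation with an exponentially stable closed loop, the loop can be replaced by a selection of polynomial period and gain (Theorem 3).
3. For stable, stably left invertible representations, we determine exactly which nondecreasing weights in a square-summability condition guarantee a stable selection (Theorem 4).
4. For every purely nondeterministic process, suitable selections make the feedback per unit time tend to zero as the period grows (Theorem 5).

Theorems 3–5 use volume sampling [7], which is a determinantal process [8]. That small fluctuations of such a process can yield completeness at the critical density is an idea of Ghosh [9]. Separating configurations by their center of mass is suggested by Kohn's theory of insulators [10]. We turn such a fluctuation bound into an estimate of the reconstruction coefficients, and use it to exclude zeros from the whole unit disc.

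Section II introduces blocked models, and Section III treats rational spectra. Section IV develops the sampling estimates, which are applied to feedback loops in Section V and to nonrational spectra in Section VI. Sections VII and VIII contain examples and conclusions. The longer proofs are in the Appendix.

## II. Blocked representations

Transfer functions are written as series $W(\lambda)=\sum_{k\ge0}W_k\lambda^k$ in the delay $\lambda=z^{-1}$, with $W_k=0$ for $k<0$. *Stable* means bounded and analytic in $|\lambda|<1$. A prime denotes transposition, $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Frobenius norm.

A *coprime representation* of $\zeta$ is a relation
$$\zeta=W(\lambda)v,\qquad L(\lambda)W(\lambda)=I_m, \tag{2}$$
where $W$ and $L$ are stable with real coefficients. The process $v=L\zeta$ then has full rank. Such a representation exists whenever $F$ has a right coprime factorization $F=W_yW_u^{-1}$ over the stable functions: take $W=\operatorname{col}(W_u,W_y)$. For rational spectra, $W$ and $L$ can be taken polynomial.

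Fix a period $N$. The samples in a block are indexed by $\Omega=\{0,\dots,N-1\}\times\{1,\dots,p\}$, and $t_\alpha$ is the time coordinate of $\alpha\in\Omega$. The blocked process $\tilde\zeta(\tau)=\operatorname{col}(\zeta(N\tau),\dots,\zeta(N\tau+N-1))$ satisfies $\tilde\zeta=\tilde W\tilde v$, where
$$\tilde W(\lambda)=\sum_{j\ge0}\tilde W_j\lambda^j,\qquad \tilde W_j=[W_{jN+t-s}]_{t,s=0}^{N-1}.$$
Blocking preserves products, $H^\infty$ norms and full rank of a process. Direct substitution gives
$$\tilde W(\mu^N)\operatorname{col}(\mu^{-s}\xi)_{s=0}^{N-1}=\operatorname{col}(\mu^{-t}W(\mu)\xi)_{t=0}^{N-1},\qquad\mu\ne0. \tag{3}$$

A *selection of period $N$* is a set $\Lambda\subset\Omega$ with $mN$ elements. A subscript $\Lambda$ extracts the corresponding rows. From now on $u=\tilde\zeta_\Lambda$, and $y$ consists of the other entries of $\tilde\zeta$. The selection is *stable* if $y=Fu$ for a stable $F$. Deistler's question is the case $N=1$.

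**Lemma 1.** *Given (2), a selection is stable if and only if $\tilde W_\Lambda$ has a stable inverse. In that case $u$ has full rank.*

*Proof.* If the selection is stable, then $\tilde\zeta=Ju$, where $J$ is $\operatorname{col}(I,F)$ with its rows reordered. Since $\tilde v$ has full rank, $\tilde W=J\tilde W_\Lambda$. Hence $\tilde LJ$ is a stable inverse of $\tilde W_\Lambda$, and $u=\tilde W_\Lambda\tilde v$ has full rank. Conversely, $\tilde\zeta=\tilde W\tilde W_\Lambda^{-1}u$. ∎

For a stable selection, $u$ and $\tilde\zeta$ have the same past. They therefore have the same innovation space, $y$ does not Granger cause $u$, and the blocked model (1) is internally stable with $H=0$.

## III. How to select when the spectrum is rational

Let $W$ in (2) be polynomial. Since $L_0W_0=I$, some set $S$ of $m$ components has $W_S(0)$ nonsingular. Call these components $u_0$ and the others $y_0$. The transfer function from $u_0$ to $y_0$ is proper in $z$. Let
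$$x(t+1)=Ax(t)+Bu_0(t),\qquad y_0(t)=Cx(t)+Du_0(t) \tag{4}$$
be a minimal realization, of dimension $n$, with reachability index $n_r\le n$ and observability index $n_o\le n$. The matrix $A$ need not be stable. We assume $n\ge1$, since otherwise the relation is static.

**Procedure 1.** Let $N\ge n_r+n_o$, and start from all samples of $u_0$ in the block.

1. Choose $n$ independent rows of $\operatorname{col}(C,CA,\dots,CA^{n_o-1})$. Add the corresponding samples of $y_0$ at times $N-n_o,\dots,N-1$.
2. Choose $n$ independent columns of $[A^{n_r-1}B,\dots,AB,B]$. Remove the corresponding samples of $u_0$ at times $N-n_o-n_r,\dots,N-n_o-1$.

**Theorem 1.** *Let $\zeta$ have a rational spectral density. For every $N\ge n_r+n_o$, and hence for every $N\ge2n$, Procedure 1 gives a stable selection. There are constant matrices $F_0,F_1$ such that*
$$y(\tau)=F_0u(\tau)+F_1u(\tau-1). \tag{5}$$

*Proof.* Consider any solution of (4) on $\mathbb Z$. All inputs at the last $n_o$ times of a block are selected. Together with the added outputs, they determine $x(N-n_o)$ linearly, and hence $x(N)$. In the same way, the preceding block determines $x(0)$.

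The state $x(0)$ and the selected inputs determine $x(N-n_o-n_r)$. The equation that carries this state to $x(N-n_o)$ can be solved for the $n$ removed inputs, because their columns are independent. All inputs and outputs of the block are now determined, which gives (5) for solutions of (4).

Every shifted column of the impulse response of $W$ is such a solution. Thus $\tilde W_{\Omega\setminus\Lambda}=(F_0+F_1\lambda)\tilde W_\Lambda$, and (5) holds for $\zeta$. ∎

In particular, period two suffices whenever $B$ and $C$ both have rank $n$.

**Theorem 2.** *For every $n\ge1$ there is a bivariate moving average of rank one, whose relation has degree $n$, with no stable selection of any period $N<2n$.*

*Proof.* Let $W=(a,b)'$, where $a,b$ are polynomials of degree $n$ with indeterminate coefficients. For a selection of period $N<2n$, write $\det\tilde W_\Lambda(\lambda)=\sum_jd_j\lambda^j$. Each $d_j$ is zero or homogeneous of degree $N$ in the coefficients.

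Suppose that $d_j\equiv0$ for all $j\ge1$. By (3), $d_0$ vanishes whenever $a$ and $b$ have a common nonzero complex root. Such pairs are dense in the zero set of the resultant. The resultant is irreducible of degree $2n$, so it divides $d_0$. Since $N<2n$, we get $d_0\equiv0$. Thus each determinant either vanishes identically or depends on $\lambda$.

Choose real coefficients at which $a_0$, $a_n$, the resultant and the finitely many nonzero polynomials $d_j$ are all nonzero. Then $a,b$ are coprime, $b/a$ has degree $n$, and each of the determinants has a complex zero.

Replacing $W(\lambda)$ by $W(c\lambda)$ replaces $\tilde W(\lambda)$ by $\operatorname{diag}(c^tI)\,\tilde W(c^N\lambda)\operatorname{diag}(c^{-s})$. For large $c$, every determinant therefore has a zero in the open unit disc. Take $v$ white and apply Lemma 1. ∎

Periods one and two also differ computationally.

**Proposition 1.** *It is NP-hard to decide whether a first-order moving average with integer coefficients has a stable selection of period one, even when $n=1$.*

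*Proof.* Given positive integers $c_1,\dots,c_m$, let $W$ have the $2m$ rows $e_i'\pm\lambda c_i\mathbf 1'$. Averaging the two rows of each pair gives a left inverse. A stable selection takes one row from each pair, since otherwise it is singular at $\lambda=0$. Its determinant is $1+\lambda\sum_i\sigma_ic_i$ with $\sigma_i=\pm1$. It is therefore stable exactly when the integer $\sum_i\sigma_ic_i$ is zero. This is the PARTITION problem.

With all plus signs selected, $F=I-2\lambda c\mathbf 1'/(1+\lambda\mathbf 1'c)$, so $n=1$. ∎

## IV. Selection by volume sampling

Procedure 1 needs a finite state and does not control the size of $F$. The following procedure needs no state.

**Procedure 2.** Put $T=\tilde W_0$, and draw a selection with probability
$$\mathbb P(\Lambda)=\frac{(\det T_\Lambda)^2}{\det T'T}. \tag{6}$$

The probabilities sum to one by the Cauchy–Binet formula and depend only on the range $V$ of $T$. They define the determinantal process whose kernel is the orthogonal projection $\Pi$ onto $V$. A draw takes polynomially many arithmetic operations [8]. If $W$ is the Wold factor, $TT'$ is the covariance of the error in predicting one block from the past.

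Below, $\mathbb E$ refers to (6). The two lemmas hold for any $mN$-dimensional subspace $V\subset\mathbb R^\Omega$ with basis matrix $T$. Define
$$R=T_\Lambda^{-1}I_\Lambda,\qquad K=TR,\qquad T^+=(T'T)^{-1}T'.$$
Thus $Kh$ is the vector in $V$ that agrees with $h$ on $\Lambda$. Also put
$$X=\sum_{\alpha\in\Lambda}t_\alpha,\qquad \mathcal A=\{|X-\mathbb EX|<N/4\},\qquad\delta=1-\mathbb P(\mathcal A).$$

**Lemma 2.**

(i) *$\mathbb ER=T^+$, and $\mathbb E(g'Kh)^2\le\|g\|^2\|h\|^2$ for all $g,h\in\mathbb R^\Omega$.*

(ii) *If $|t_\alpha-t_\beta|\ge N/2$, then $\mathbb E[K_{\alpha\beta}^2\,1_{\mathcal A}]\le\delta$.*

*Proof.* Part (i) is a standard type of calculation. Cauchy–Binet gives $\mathbb E\det(I+RE)=\det(I+T^+E)$ for every matrix $E$. The linear terms give $\mathbb ER=T^+$.

Since $K$ does not depend on the basis, we may take $T'T=I$ and $T'g=ce_1$, where $|c|\le\|g\|$. Let $\hat T$ be $T$ with its first column replaced by $h$. Cramer's rule gives $g'Kh=c\det\hat T_\Lambda/\det T_\Lambda$. By Cauchy–Binet and Hadamard's inequality,
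$$\mathbb E(g'Kh)^2\le c^2\det\hat T'\hat T\le\|g\|^2\|h\|^2.$$

For (ii), $K_{\alpha\beta}$ vanishes unless $\beta\in\Lambda$ and $\alpha\notin\Lambda$. In that case Cramer's rule gives
$$K_{\alpha\beta}^2\,\mathbb P(\Lambda)=\mathbb P\big((\Lambda\setminus\{\beta\})\cup\{\alpha\}\big).$$
This exchange is injective and changes $X$ by at least $N/2$. It therefore takes selections in $\mathcal A$ outside $\mathcal A$. Summing proves (ii). ∎

So if $X$ is concentrated, the beginning of a block has little influence on the reconstruction at its end. Concentration comes from time invariance.

**Lemma 3.** *Let $Z$ be a real matrix power series such that $\tilde Z_0$ has range $V$, and suppose $\Pi=\tilde Z_0Y$. Then*
$$\operatorname{Var}X\le N\|Y\|^2\sum_{k<N}k^2\|Z_k\|_2^2.$$

*Proof.* Let $\Theta=\operatorname{diag}(t_\alpha)$, and let $\Theta_0$ be the corresponding matrix for the columns of $\tilde Z_0$. The inclusion probabilities of (6) are the principal minors of $\Pi$. Hence
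$$\operatorname{Var}X=\operatorname{tr}\Theta^2\Pi-\operatorname{tr}\Theta\Pi\Theta\Pi=\|(I-\Pi)\Theta\Pi\|_2^2.$$
Since $(I-\Pi)\tilde Z_0=0$,
$$(I-\Pi)\Theta\Pi=(I-\Pi)(\Theta\tilde Z_0-\tilde Z_0\Theta_0)Y.$$
The middle factor has blocks $(t-s)Z_{t-s}$, which gives the bound. ∎

## V. Connections to robust control

For a coprime representation, $G=WL$ is a stable projection of rank $m$ with $G\zeta=\zeta$. Every internally stable feedback model (1) of the unblocked process supplies such a projection, namely its closed-loop transfer function
$$G=\begin{bmatrix}I\\F\end{bmatrix}(I-HF)^{-1}\begin{bmatrix}I&-H\end{bmatrix}.$$
Indeed, $GW=W$ and $WLG=G$, so $LG$ can serve as the left inverse in (2). The next theorem converts the gain $\gamma$ and time constant $\nu$ of the loop into bounds for a model without feedback.

**Theorem 3.** *Given (2), suppose that $G=WL$ extends analytically to $|\lambda|<e^{1/\nu}$, where $\nu\ge1$, and that $\|G(\lambda)\|\le\gamma$ there. Then Procedure 2 satisfies*
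$$\mathbb P(\Lambda\text{ is not stable})\le200(p\gamma\nu)^2\exp\Big(-\frac{N}{32m\gamma^2\nu^2}\Big). \tag{7}$$
*If $N\ge64m\gamma^2\nu^2\log(30p\gamma\nu)$, then with probability at least $1/2$ the selection is stable and its transfer function satisfies*
$$\|F\|_\infty\le36\,p^2\gamma\nu N.$$

*Proof.* See Appendix A. ∎

These bounds do not involve the McMillan degree, which may be infinite.

## VI. Stability and causality for nonrational spectra

### A. Existence of a stable selection

**Theorem 4.** *Let $1\le\omega_0\le\omega_1\le\cdots$, and consider coprime representations with*
$$\sum_k\omega_k\|W_k\|_2^2<\infty. \tag{8}$$

(i) *If $\sum1/\omega_k<\infty$, then for every such representation Procedure 2 gives a stable selection with probability tending to one as $N\to\infty$.*

(ii) *If $\sum1/\omega_k=\infty$, there is such a representation, with $p=2$, $m=1$ and $v$ white, that has an internally stable feedback model but no stable selection of any period.*

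*Proof.* See Appendices B and C. ∎

Thus $\sum k^{1+\varepsilon}\|W_k\|_2^2<\infty$ suffices for every $\varepsilon>0$, whereas $\sum_{k\ge2} k\log k\,\|W_k\|_2^2<\infty$ does not.

### B. Granger causality

When no stable selection exists, one can still ask how much feedback is needed. Let $\Sigma_u$ and $\Sigma_{uy}$ be the error covariances in predicting $u(\tau)$ from the strict past of $u$ and of $(u,y)$, respectively. Geweke's measure [11] of the feedback from $y$ to $u$ is
$$\mathcal F(\Lambda)=\log\det\Sigma_u-\log\det\Sigma_{uy}\ge0.$$

**Theorem 5.** *Let $\zeta$ be any purely nondeterministic process of rank $m$, and apply Procedure 2 to its Wold factor. Then $\mathbb E\mathcal F(\Lambda)/N\to0$ as $N\to\infty$.*

*Proof.* See Appendix D. ∎

No coprime representation is assumed here.

## VII. Examples

### A. Example 1: the counterexample of Cao, Lindquist and Picci

The process in [1, Section V-A] has the coprime representation
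$$W(\lambda)=\begin{bmatrix}4-14\lambda\\26-27\lambda\end{bmatrix}.$$
Its entries vanish at $2/7$ and $26/27$, so neither component is a stable selection. Procedure 1 with $N=2$ gives $u(\tau)=\zeta(2\tau+1)$, $y(\tau)=\zeta(2\tau)$ and
$$y(\tau)=\frac1{256}\begin{bmatrix}-104&16\\-676&104\end{bmatrix}u(\tau)+\frac1{256}\begin{bmatrix}378&-196\\729&-378\end{bmatrix}u(\tau-1).$$

The missing samples are recovered one step late, and no period removes this delay. The process is nondeterministic, so reconstruction without delay would need at least one sample at each time, and hence exactly one. If the first component is taken $j$ times, then $\det\tilde W_\Lambda$ has a zero of modulus $(2/7)^j(26/27)^{N-j}<1$.

### B. Example 2: the gain must grow with the time constant

Let $c=e^{-2/\nu}$, $a=(1-c)/(1-c\lambda)$, $W=(a,1-a)'$ and $L=(1,1)$. Theorem 3 applies with $\gamma=6$.

Since $1-a(1)=0$, a stable selection contains a sample of the first component. The corresponding row of $\tilde W_\Lambda$ has squared $H^2$ norm $\tanh(1/\nu)\le1/\nu$. Therefore
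$$\nu\le\|\tilde W_\Lambda^{-1}\|_\infty^2=\|\tilde LJ\|_\infty^2\le2(1+\|F\|_\infty^2),$$
whatever the period. A power of $\nu$ is thus needed in the gain bound of Theorem 3.

## VIII. Conclusion

For rational spectra, Deistler's question has an affirmative answer after blocking, and the worst-case block length is exactly twice the degree. For coprime nonrational models, Theorem 4 gives the exact condition among nondecreasing square-summability weights. The selected samples then form a full-rank process with the same past as the blocked data.

We have not decided whether absolute summability of the coefficients of a coprime representation is enough, nor found the best exponents in Theorem 3.

## Appendix

### A. Proof of Theorem 3

Put $\kappa=m\gamma^2\nu^2$. Since $G$ is a nonzero projection, $\gamma\ge1$ and $\kappa\ge\nu$.

*Concentration.* The second derivative of $\log\mathbb Ee^{sX}$ is the variance of $X$ under the law proportional to $e^{sX}\mathbb P$. This law is (6) for the subspace $e^{s\Theta/2}V$. That subspace is the range of the projection $e^{s\Theta/2}\tilde G_0e^{-s\Theta/2}$, which is $\tilde Z_0$ for $Z(\lambda)=G(e^{s/2}\lambda)$.

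Since $G$ has rank $m$, Parseval's identity gives $\sum_ke^{2k/\nu}\|G_k\|_2^2\le m\gamma^2$. Also $k^2e^{-k/\nu}\le\nu^2$. Apply Lemma 3 with $Y$ the orthogonal projection. For $|s|\le1/\nu$ it gives
$$\frac{d^2}{ds^2}\log\mathbb Ee^{sX}\le N\sum_kk^2e^{sk}\|G_k\|_2^2\le N\kappa.$$
Chernoff's bound with $s=\pm1/(4\kappa)$ now yields
$$\delta\le2e^{-N/(32\kappa)}. \tag{9}$$

*A small-gain condition.* Put $\rho=e^{-1/\nu}$, $D_-=\rho^{\Theta}$ and $D_+=\rho^{NI-\Theta}$. Then $\operatorname{tr}D_\pm^2\le\operatorname{tr}D_\pm\le2p\nu$.

Let $U$ be the blocked form of $G(\lambda/\rho)$, so that $\|U\|_\infty\le\gamma$ and $\tilde G(\lambda)=\rho^\Theta U(\rho^N\lambda)\rho^{-\Theta}$. Then
$$\tilde G-\tilde G_0=D_-MD_+,\qquad M(\lambda)=\rho^{-N}\big(U(\rho^N\lambda)-U(0)\big).$$
By Schwarz's lemma, $\|M\|_\infty\le2\gamma$.

Let $Q=I-K$. From $\tilde\zeta=\tilde G\tilde\zeta$ and $Q\tilde G_0=0$ we obtain
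$$(I-QD_-MD_+)\tilde\zeta=K\tilde\zeta=KI_\Lambda'u.$$
Put $\Gamma=D_+QD_-$. If $\|\Gamma\|\le1/(4\gamma)$, the matrix on the left has the stable inverse $I+QD_-M(I-\Gamma M)^{-1}D_+$. The selection is then stable, and
$$\|F\|_\infty\le\|K\|_2+4\gamma\|QD_-\|_2\|D_+K\|_2. \tag{10}$$

*Probability estimates.* Every entry of $K$ and $Q$ has second moment at most one. This follows from Lemma 2(i) and the fact that the diagonal entries are $0$ or $1$.

We have $\Gamma_{\alpha\beta}=\rho^{N-t_\alpha+t_\beta}Q_{\alpha\beta}$. If $t_\alpha-t_\beta\ge N/2$, apply Lemma 2(ii). Otherwise the squared weight is at most $\rho^{N/2}\rho^{N-t_\alpha+t_\beta}$. Summing and using (9),
$$\mathbb E[\|\Gamma\|_2^2\,1_{\mathcal A}]\le4p^2\nu^2(\delta+\rho^{N/2})\le12p^2\nu^2e^{-N/(32\kappa)}.$$
By Markov's inequality,
$$\mathbb P\Big(\|\Gamma\|>\frac1{4\gamma}\Big)\le\delta+192(p\gamma\nu)^2e^{-N/(32\kappa)},$$
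which proves (7). For the stated $N$, this probability is at most $2/9$.

By Cauchy–Schwarz, the right side of (10) has expectation at most $pN+8p^2\gamma\nu N\le9p^2\gamma\nu N$. It exceeds four times this bound with probability at most $1/4$. Since $2/9+1/4<1/2$, the theorem follows. ∎

### B. Proof of Theorem 4(i)

Let $\ell=\|L\|_\infty$. From $\tilde L_0T=I$ we have $\|(T'T)^{-1/2}\|=\|T^+\|\le\ell$ and $R=\tilde L_0K$.

The assumptions on $\omega$ imply $k/\omega_k\to0$. Hence
$$\varepsilon_q^2:=\sum_{k>q}k\|W_k\|_2^2$$
is finite and tends to zero as $q\to\infty$. Apply Lemma 3 with $Z=W$ and $Y=T^+$. Chebyshev's inequality and dominated convergence give
$$\delta\le16\ell^2\sum_{k<N}\frac kN\,k\|W_k\|_2^2\longrightarrow0.$$

*Step 1: the corners of $R$ and $T^+$ tend to zero.* Fix $q$. Consider an entry of $R$ whose row has time at least $N-q$ and whose column $\beta$ has time less than $q$. It equals $g'Ke_\beta$, where $g'$ is a row of $\tilde L_0$.

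Write $g=g_1+g_2$, where $g_1$ contains the entries coming from $L_0,\dots,L_d$. For large $N$, these at most $p(d+1)$ entries all have $t_\alpha-t_\beta\ge N/2$. By Lemma 2,
$$\mathbb E[(g_1'Ke_\beta)^2\,1_{\mathcal A}]\le\ell^2p(d+1)\delta,\qquad \mathbb E(g_2'Ke_\beta)^2\le\sum_{k>d}\|L_k\|_2^2.$$
Let $N\to\infty$ and then $d\to\infty$. This shows that the $mq\times pq$ corner of $R$ tends to zero in probability. Its entries have second moments at most $\ell^2$, so the same corner of $T^+=\mathbb ER$ tends to zero.

*Step 2: a perturbation bound independent of $N$.* For a complex $pN\times mN$ matrix $E$, define the random variable
$$\Psi(E)=e^{-\operatorname{tr}T^+E}\det(I+RE)=e^{-\operatorname{tr}T^+E}\,\frac{\det(T+E)_\Lambda}{\det T_\Lambda}.$$
Let $P=(T'T)^{-1/2}(T+E)^*(T+E)(T'T)^{-1/2}$. Cauchy–Binet and the inequality $\det P\le e^{\operatorname{tr}(P-I)}$ give
$$\mathbb E|\Psi(E)|^2\le e^{-2\operatorname{Re}\operatorname{tr}T^+E}\det P\le e^{\ell^2\|E\|_2^2}.$$

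Expand the entire function $\Psi$ as $\sum_k\Psi_k(E,\dots,E)$, where $\Psi_k$ is a symmetric $k$-linear map into $L^2(\mathbb P)$. Cauchy's estimate and the polarization inequality, whose constant is $k^k/k!\le e^k$, show that
$$\|\Psi_k\|\le e^{\ell^2c^2/2}(e/c)^k\qquad\text{for every }c>0.$$

For a series $E(\lambda)=\sum E_j\lambda^j$, put $|E|_1=\sum\|E_j\|_2$. Suppose that $|E|_1,|E^0|_1\le b$. By multilinearity, the $L^2(\mathbb P)$ norms of the Taylor coefficients of $\Psi(E(\lambda))-\Psi(E^0(\lambda))$ have sum at most $\sum_kk\|\Psi_k\|b^{k-1}|E-E^0|_1$. Taking $c=2eb$, we obtain
$$\mathbb E\sup_{|\lambda|\le1}|\Psi(E(\lambda))-\Psi(E^0(\lambda))|\le C(\ell,b)\,|E-E^0|_1. \tag{11}$$

*Step 3: truncation.* Take $E=\tilde W-T$ and $E^0=\lambda Z$, where $Z$ is $\tilde W_1$ with the blocks $W_k$, $k>q$, replaced by zero. Each $W_k$ occurs at most $k$ times in $\tilde W_1$. Hence
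$$\|Z\|_2\le\|\tilde W_1\|_2\le\varepsilon_0,\qquad\|\tilde W_1-Z\|_2\le\varepsilon_q.$$
For $j\ge2$,
$$\|\tilde W_j\|_2^2\le\frac N{\omega_{(j-1)N}}\sum_{|k-jN|<N}\omega_k\|W_k\|_2^2.$$
By monotonicity, $\sum_{j\ge1}N/\omega_{jN}\le\sum_k1/\omega_k$. Cauchy–Schwarz therefore gives
$$\Big(\sum_{j\ge2}\|\tilde W_j\|_2\Big)^2\le2\Big(\sum_k\frac1{\omega_k}\Big)\sum_{k>N}\omega_k\|W_k\|_2^2\longrightarrow0.$$
Thus (11) applies for large $N$ with $b=\varepsilon_0+1$, and $\limsup_N|E-E^0|_1\le\varepsilon_q$.

The matrix $Z$ is supported on rows with time less than $q$ and columns with time at least $N-q$. This corner does not depend on $N$. Consequently $\Psi(\lambda Z)$ involves only the corners of $R$ and $T^+$ considered in Step 1, and $\sup_{|\lambda|\le1}|\Psi(\lambda Z)-1|\to0$ in probability. With (11),
$$\limsup_{N\to\infty}\mathbb P\Big(\sup_{|\lambda|\le1}|\Psi(E(\lambda))-1|>\tfrac12\Big)\le4C(\ell,b)\,\varepsilon_q.$$
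Let $q\to\infty$. With probability tending to one, the continuous function $\det\tilde W_\Lambda$ has no zero in the closed disc. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 4(ii)

We use the classical device, due to Bishop, of averaging peak functions at separated scales.

**Lemma 4.** *Let $0<w_1\le w_2\le\cdots$ with $\sum1/w_k=\infty$, and let $\varepsilon>0$. There is a real polynomial $\varphi$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\sum w_k\varphi_k^2\le\varepsilon^2$, whose values on the unit circle are within $\varepsilon$ of $[0,1]$.*

*Proof.* Put $s_M=\sum_{k=1}^M1/w_k$ and $f_M=s_M^{-1}\sum_{k=1}^M\lambda^k/w_k$. Then $f_M(1)=1$, and the squared weighted norm of $f_M$ is $1/s_M\to0$. On the circle, $|f_M|\le1$, and monotonicity gives $|(1-\lambda)f_M|\le2/(w_1s_M)$.

Take an integer $d\ge2/\varepsilon$, and let $U_0$ be the circle. For $i=1,\dots,d$, choose $M_i$ so that $f_{M_i}$ has weighted norm at most $\varepsilon$ and $|f_{M_i}|\le1/d$ outside $U_{i-1}$. Then choose an open arc $U_i\subset U_{i-1}$ about $1$ on which $|f_{M_i}-1|\le1/d$.

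At any point of the circle, all but at most one of these functions are within $1/d$ of $0$ or $1$. Their average has the required properties. ∎

Starting from $a^{(0)}=1$, define polynomials
$$a^{(N)}(\lambda)=a^{(N-1)}(\lambda)\big[1-(1+\varepsilon_N)\varphi^{(N)}(\lambda^N)\big].$$
Here $\varphi^{(N)}$ is given by Lemma 4 with $\varepsilon=\varepsilon_N$ and $w_k=\omega_{Nk+\deg a^{(N-1)}}$. These weights have a divergent reciprocal sum, because $\omega$ is monotone.

The norm of $a^{(N)}-a^{(N-1)}$ in $\ell^2(\omega)$ is at most $2\varepsilon_N\|a^{(N-1)}\|_{\ell^1}$. Choose $\varepsilon_N\le2^{-N}$ so that this is at most $2^{-N}$. The bracket has modulus at most $1+2\varepsilon_N$ on the circle. Hence the $a^{(N)}$ are uniformly bounded and converge in $\ell^2(\omega)$, and locally uniformly in the disc, to a stable $a$ with $a(0)=1$.

By the intermediate value theorem, $(1+\varepsilon_N)\varphi^{(N)}(r_N)=1$ for some $r_N\in(0,1)$. Thus $a$ vanishes at all $N$th roots of $r_N$.

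Let $W=(a,\lambda)'$ and $L=(1,(1-a)/\lambda)$. Then (2) and (8) hold. The loop (1) with $F=\lambda/a$, $H=(a-1)/\lambda$ and $r=v$ is internally stable, since $(1-HF)^{-1}=a$.

Now take any selection of period $N$. By (3), the blocked matrix $\tilde a(r_N)$ annihilates a basis, so it is zero. If $\Lambda$ contains a sample of the first component, $\tilde W_\Lambda(r_N)$ therefore has a zero row. Otherwise $\det\tilde W_\Lambda=\pm\lambda$. In both cases the selection is not stable, by Lemma 1. ∎

### D. Proof of Theorem 5

Let $W\in H^2$ be the Wold factor. Then $W_0$ has rank $m$, and there are polynomials $L^{(i)}$ with $L^{(i)}W\to I$ in $H^2$. The function $\log\det W^*W$ is integrable, so $W^*W=W_o^*W_o$ on the circle for a square outer $W_o\in H^2$. Integrals below are over the circle with normalized measure.

We have $\Sigma_{uy}=T_\Lambda T_\Lambda'$. The Szegő–Wiener–Masani formula [12] gives $\log\det\Sigma_u=\int\log|\det\tilde W_\Lambda|^2$. By (3), $\tilde W(\lambda)$ is unitarily equivalent on the circle to the direct sum of the $W(\mu)$ with $\mu^N=\lambda$. Jensen's inequality and Cauchy–Binet therefore yield
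$$\mathbb E\mathcal F\le\int\log\frac{\det\tilde W^*\tilde W}{\det T'T}=N\log|\det W_o(0)|^2-\log\det T'T. \tag{12}$$

Taking successive Schur complements gives $\det T'T=\prod_{k=1}^N\det\Delta_k$, where
$$\xi^*\Delta_k\xi=\min_{h:\,h(0)=\xi}\ \sum_{t<k}\|(Wh)_t\|^2.$$
The matrices $\Delta_k$ increase to a finite limit $\Delta$. By (12), it suffices to prove that $\Delta\ge W_o(0)^*W_o(0)$.

Fix $\xi$. The minimizing outputs, truncated to $t<k$, are bounded in $H^2$. Let $g$ be a weak limit point, so that $\|g\|_{H^2}^2\le\xi^*\Delta\xi$. Choose $S$ with $W_S(0)$ nonsingular. Coefficientwise convergence shows that $h=W_S^{-1}g_S$ satisfies $g=Wh$ and $h(0)=\xi$.

The function $f=W_oh$ is of bounded type and has $\|f\|=\|g\|$ on the circle. By Hölder's inequality,
$$(\det W_o)L^{(i)}g=(L^{(i)}W)(\operatorname{adj}W_o)f\longrightarrow(\det W_o)h$$
in $L^{2/(m+1)}$. The functions on the left belong to $H^{2/(m+1)}$, and so does their limit. Since $\det W_o$ is outer, $h$ and $f$ are in the Smirnov class. As $f\in L^2$, it follows that $f\in H^2$. Hence
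$$\xi^*\Delta\xi\ge\|f\|_{H^2}^2\ge\|W_o(0)\xi\|^2,$$
as required. ∎
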